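# Generalized Kernelized Bandits: The Exact Price of a Rough Link Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret exponent of *generalized kernelized bandits* (GKBs) whose finite decision sets change from round to round. Suppose that the information gain grows as $T^\alpha$ and that $T^\zeta$ decisions are offered per round. Suppose also that the link function is known, has slope bounded away from zero, and has Hölder smoothness $r\in[1,2]$. The worst-case regret is then

$$T^{\frac12+\min\left\{\frac{\varrho}{2},\,\frac{\varrho+\zeta}{4}\right\}+o(1)},\qquad \varrho=1-\frac{1-\alpha}{1+\alpha}\min\{r,\,1+\alpha,\,1+\zeta\}.$$

Thus, GKBs have the same exponent as kernelized bandits if and only if $r\ge 1+\min\{\alpha,\zeta\}$. Two bounded derivatives give regret $\widetilde O(\sqrt{\gamma_TT})$ for every bounded kernel. In dimension $d$, with $N$ decisions per round and a Lipschitz link, the minimax regret is $\min\{N^{1/4},\sqrt d\}\sqrt{dT}$, up to factors $d^{o(1)}$ and logarithms. This improves both the known upper bound and the known lower bound by polynomial factors. The lower bounds hold for Bernoulli rewards and i.i.d. decision sets. They use a lattice-valued random effect which makes the link erase the information carried by suboptimal decisions.

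**Keywords:** generalized linear bandits, kernelized bandits, minimax regret, link function

## 1 Introduction

A bandit problem with many decisions can be solved only if the rewards of different decisions are related. *Linear bandits* assume that the expected reward is linear in $d$ features (Auer, 2002; Abbasi-Yadkori et al., 2011). *Generalized linear bandits* (GLBs; Filippi et al., 2010) pass the linear function through a known increasing link $\mu$. *Kernelized bandits* (KBs; Srinivas et al., 2010) replace it with a function $f^*$ in a reproducing kernel Hilbert space (RKHS). Metelli, Drago and Mussi (2025) merged the two extensions into *generalized kernelized bandits* (GKBs), where the expected reward is $\mu(f^*(x))$. They proved a regret bound of order $\gamma_T\sqrt T$, where $\gamma_T$ is the maximal information gain.

Their unification raises a basic question: is a GKB harder than the KB with the same kernel? With finitely many decisions per round, KBs admit regret $\widetilde O(\sqrt{\gamma_TT})$ (Valko et al., 2013), which is optimal up to logarithms (Ma and Scarlett, 2026). For GLBs, the analogous rate $\sqrt{dT}$ is known for twice differentiable links under a diversity condition (Li et al., 2017; Jun et al., 2021). It is also known for the logistic link up to an additive $d^{2.5}$ (Bae and Lee, 2026). Under the original Lipschitz assumption of Filippi et al. (2010), the best bound we know is $\min\{d\sqrt T,\sqrt{NdT}\}$, whose second term is due to Foster and Rakhlin (2020). We know of no lower bound showing that a known link, with slope bounded above and below, costs more than a constant factor.

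We show that such a link can change the exponent of the regret, and we compute the new exponent (Table 1).

| Setting | Previous upper bound | Previous lower bound | This work |
|---|---|---|---|
| Dimension $d$, $r=1$ | $\min\{d,\sqrt{Nd}\}\sqrt T$ | $\sqrt{dT}$ (Chu et al., 2011) | $\min\{N^{1/4},\sqrt d\}\sqrt{dT}$, tight |
| Any kernel, $r=2$ | $\gamma_T\sqrt T$ (Metelli et al., 2025) | $\sqrt{\gamma_TT}$ (identity link) | $\sqrt{\gamma_TT}$ |
| $\gamma_T\asymp T^\alpha$, $N\ge T$, $r<1+\alpha$ | – | $T^{(1+\alpha)/2}$ (identity link) | $T^{1-\frac{r(1-\alpha)}{2(1+\alpha)}}$, tight |

*Table 1: Regret with $N$ decisions per round, omitting logarithms and the dependence on the slope of the link. "Tight" means up to $d^{o(1)}$ or $T^{o(1)}$. The first row assumes $T\ge d^2$. The earlier bounds in the second row are stated for a fixed decision set.*

**Outline and Contributions.**

- In Section 3, we formulate the problem and define the quantity $Q_T$ that measures the cost of linearizing the link.
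- In Section 4, we present an elimination algorithm, `GKB-AE`. It linearizes the link around an online forecast and *audits* its own estimates on randomly chosen decisions.
- In Section 5, we give the tools behind the forecasts and the audits. One consequence is that the sum of the fourth powers of the forecast errors is polylogarithmic for every bounded kernel.
- In Section 6, we bound the regret of `GKB-AE`. We also show that a Lipschitz link costs only logarithmic factors when the decision set is fixed.
- In Section 7, we prove the matching lower bounds, which are the central contribution. For given exponents and accuracy, one kernel and one link serve for all large horizons.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$. The symbols $C,c>0$ denote absolute constants that may change between occurrences. The standard normal distribution function is $\Phi$, and $\varphi_s$ is the density of $\mathcal N(0,s^2)$.

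**Reproducing Kernel Hilbert Space.** Let $k$ be a kernel on a set $\mathcal X$ with $k(x,x)\le1$. Let $\mathcal H$ be its RKHS and $\phi$ its feature map, so that $f(x)=\langle f,\phi(x)\rangle$.

**Information Gain.** Let $\gamma_t=\sup_{x_1,\dots,x_t}\frac12\log\det(I+\sum_{i\le t}\phi(x_i)\phi(x_i)^\top)$. It is convenient to allow fractional designs. For real $m>0$, define

$$\gamma(m)=\sup_\nu\tfrac12\log\det\big(I+m\,\mathbb E_{x\sim\nu}[\phi(x)\phi(x)^\top]\big),$$

where $\nu$ ranges over finitely supported distributions. This function is non-decreasing, and it satisfies $\gamma(m)\le m/2$ and $\gamma(am)\le a\gamma(m)$ for $a\ge1$. At integers, $\gamma_t\le\gamma(t)\le3\gamma_t$ (Lemma 12).

**Ridge Regression.** Given $x_1,\dots,x_n$ and $\lambda>0$, let $V=\lambda I+\sum_i\phi(x_i)\phi(x_i)^\top$. Define the *width* $w(x)=\|\phi(x)\|_{V^{-1}}$ and the weights $c_i(x)=\langle\phi(x),V^{-1}\phi(x_i)\rangle$. Direct computation gives

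$$\sum_ic_i(x)f(x_i)=f(x)-\lambda\langle f,V^{-1}\phi(x)\rangle,\qquad \sum_ic_i(x)^2+\lambda\|V^{-1}\phi(x)\|^2=w(x)^2.\tag{1}$$

Let $w_i$ be the width of $x_i$ with respect to $x_1,\dots,x_{i-1}$. The rank-one determinant formula gives

$$\sum_{i\le n}\log(1+w_i^2)=\log\det(V/\lambda)\le2\gamma(n/\lambda),\qquad\text{so}\quad\sum_{i\le n}w_i^2\le4\gamma(n/\lambda)\quad\text{if }\lambda\ge1.\tag{2}$$

## 3 Generalized Kernelized Bandits with Changing Decision Sets

### 3.1 Problem Formulation

**Setting.** The environment fixes $f^*\in\mathcal H$ and nonempty sets $\mathcal X_1,\dots,\mathcal X_T\subseteq\mathcal X$ of size at most $N$. In round $t$, the learner sees $\mathcal X_t$, plays $x_t\in\mathcal X_t$, and receives $y_t\in[0,1]$. Given the past and $x_t$, the reward has a law that depends only on $x_t$ and has mean $\mu(f^*(x_t))$. The learner knows $k$, $\mu$, $N$ and $T$. Decision sets drawn i.i.d. are covered by conditioning on them.

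**Regret.** The regret of a policy $\pi$ is

$$R(\pi,T)=\mathbb E\sum_{t\in[T]}\Big(\max_{x\in\mathcal X_t}\mu(f^*(x))-\mu(f^*(x_t))\Big).$$

**Assumptions.**

**Assumption 1** (Bounded norm). $\|f^*\|\le1$.

**Assumption 2** (Link of smoothness $r\in[1,2]$). The link $\mu:[-1,1]\to[0,1]$ is continuously differentiable and satisfies

$$1/\kappa\le\dot\mu\le1,\qquad|\dot\mu(z)-\dot\mu(z')|\le|z-z'|^{r-1}.$$

We denote the class of these links by $\mathcal M_r(\kappa)$.

Other bounds on the norm, the kernel and the rewards reduce to these by rescaling. For $r=1$ the Hölder condition is vacuous, and we recover the Lipschitz links of Filippi et al. (2010). The self-concordant models with bounded noise of Metelli et al. (2025) have $r=2$. We study the dependence on $T$, $N$ and the kernel, and we allow constants that are polynomial in $\kappa$.

### 3.2 Problem Characterization

**Cost of Linearization.** The kernel and the link interact through

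$$Q_T=\max\Big\{1,\ \sup_{m\ge1}\,m^{-r}\min\{T,\,m\gamma(m)\}\Big\}\in[1,T].$$

Informally, $m\gamma(m)$ counts the rounds in which a good forecast of $f^*(x_t)$ errs by $m^{-1/2}$. Each such round contributes $m^{-r}$ to the squared linearization bias.

**Lemma 1.** *We have $Q_T\le\max\{1,\gamma(T)\}$, and $Q_T=1$ if $r=2$. If $\gamma(m)\le Am^\alpha$ for all $m\ge1$, where $A\ge1$, then $Q_T\le AT^{1-r'/(1+\alpha)}$ for every $r'\in[0,\min\{r,1+\alpha\}]$.*

*Proof.* For the first claim, split the supremum at $m=T$. For the second, use $\gamma(m)\le m/2$. For the third, use $m^{-r}\le m^{-r'}$ and split at $m=T^{1/(1+\alpha)}$. ∎

**Effective Dimension.** For $\lambda\in[Q_T,T]$, define

$$\Gamma_\lambda=1+\gamma(T/\lambda),\qquad D_\lambda=\max\Big\{\Gamma_\lambda,\ \min\big\{\lambda\Gamma_\lambda,\sqrt{N\lambda\Gamma_\lambda}\big\}\Big\}.$$

Note that $\Gamma_\lambda\le D_\lambda\le\lambda\Gamma_\lambda$. Our regret bound will be of order $\sqrt{D_\lambda T}$.

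## 4 `GKB-AE`: Algorithm

`GKB-AE` (Audited Elimination) uses the level structure of Auer (2002). Fix $\lambda\in[Q_T,T]$ and a large absolute constant $C_0$, and set

$$\iota=\log(2NT),\quad\omega=C_0\kappa^2\iota,\quad W=\omega\sqrt\lambda,\quad\beta=\omega\sqrt{D_\lambda/\Gamma_\lambda},\quad\varepsilon=\sqrt{D_\lambda/T}.$$

If $\varepsilon>1/2$, any policy meets our bound, so assume $\varepsilon\le1/2$. There are $S=\lfloor\log_2(1/\varepsilon)\rfloor$ levels, with accuracies $u_s=2^{-s}$. The levels share no data.

**Linearized Estimate.** Level $s$ keeps an *exploration sample* $(x_i,y_i)$, which defines $w$ and $c_i$ as in Section 2. Before observing $y_i$, it computes a forecast $\hat z_i\in[-1,1]$ of $f^*(x_i)$ from this sample, using Theorem 4. It then sets

$$\tilde y_i=\hat z_i+\frac{y_i-\mu(\hat z_i)}{\dot\mu(\hat z_i)},\qquad\hat f(x)=\sum_ic_i(x)\tilde y_i.$$

This is an online form of the classical one-step correction, which Bae and Lee (2026) use for logistic bandits.

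**Audited Elimination.** Audits are *enabled* if $N<\lambda\Gamma_\lambda$. In that case, each level keeps an *auditor* $\hat g$, defined in Section 5.2, which corrects $\hat f$. Otherwise, $\hat g=\hat f$.

> **Algorithm 1** (`GKB-AE`, round $t$). Set $A_1=\mathcal X_t$. For $s=1,\dots,S$, using the data of level $s$:
>
> 1. *Explore.* If some $x\in A_s$ has $w(x)>u_s/\beta$, play the first such $x$, add it to the exploration sample, and end the round.
> 2. *Audit.* If audits are enabled, then with probability $\varepsilon/u_s$ play a uniform element of $A_s$, update the auditor, and end the round.
> 3. *Eliminate.* Set $A_{s+1}=\{x\in A_s:\hat g(x)\ge\max_{A_s}\hat g-16u_s\}$.
>
> If the round has not ended, play any element of $A_{S+1}$.

## 5 `GKB-AE`: Challenges and New Technical Tools

### 5.1 Limitations of Existing Confidence Bounds

Self-normalized inequalities give confidence widths of order $\sqrt{\gamma_T}\,w(x)$ (Metelli et al., 2025; Akhavan et al., 2025; Janz, 2026). Under adaptive sampling, this factor cannot be removed in general (Hu and Simchi-Levi, 2026). The level structure removes it for the identity link, but a non-linear link leaves a bias. Indeed, $\tilde y_i=f^*(x_i)+\xi_i+b_i$, where

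$$\xi_i=\frac{y_i-\mu(f^*(x_i))}{\dot\mu(\hat z_i)},\qquad|b_i|\le\kappa\,|\hat z_i-f^*(x_i)|^r$$

by Assumption 2. By (1),

$$\hat f(x)-f^*(x)=\sum_ic_i(x)\xi_i+\langle\vartheta,\psi(x)\rangle,\qquad\|\psi(x)\|=w(x),\tag{3}$$

where

$$\vartheta=\big(\sqrt\lambda f^*,(b_i)_i\big),\qquad\psi(x)=\big(-\sqrt\lambda V^{-1}\phi(x),(c_i(x))_i\big)$$

are vectors in $\mathcal H\oplus\mathbb R^T$, padded with zeros. Here $\vartheta$ lists the biases of the level over the *whole run*. It is therefore the same vector in all rounds, while $\psi(x)$ is known to the learner.

Two difficulties remain. First, bounding $\|\vartheta\|$ requires control of the $2r$-th powers of the forecast errors, whereas the usual bounds control only their squares. Second, the Cauchy–Schwarz bound on $\langle\vartheta,\psi(x)\rangle$ is too weak when $N$ is small. We resolve both by learning a linear function online with few *large* errors.

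### 5.2 Forecasts with Few Large Errors

**Lemma 2** (Cover). *Let $n\ge1$ and $u\in(0,1]$. Consider a set of vectors of norm at most $1$ whose information gain satisfies $\gamma(16/u^2)\le\Gamma$. There is a family $\mathcal P$ of online predictors, each mapping $\psi_1,\dots,\psi_i$ to a number, such that*

$$\log|\mathcal P|\le2\Gamma\log(7n/u)$$

*and the following holds. For every sequence of at most $n$ vectors from the set and every $\|\vartheta\|\le1$, some predictor is within $u$ of $\langle\vartheta,\psi_i\rangle$ for all $i$.*

Next, consider finitely many predictors $g$, with tolerances $u_g\in(0,1]$ and positive weights $\pi_g$ summing to at most $1$. At step $i$, a decision $x_i$ and the predictions $g_i$ are determined by the past, and then $y_i$ is drawn. Call $g$ *accurate* if $|g_i-f^*(x_i)|\le u_g$ for all $i$.

**Lemma 3** (Aggregation). *There is a forecaster $\hat z_i\in[-1,1]$, computed from the current predictions and the earlier steps, with the following property. With probability at least $1-\delta$, every accurate $g$ satisfies*

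$$\#\{i:|\hat z_i-f^*(x_i)|\ge4u_g\}\le16\kappa^2u_g^{-2}\log\frac1{\pi_g\delta}.$$

**Theorem 4** (Linearization error). *There is a forecaster such that, for every adaptively chosen sequence of at most $T$ decisions, with probability at least $1-\delta$,*

$$\sum_i|\hat z_i-f^*(x_i)|^{2r}\le C\kappa^2\log(2T)\log(2T/\delta)\,Q_T.$$

For $r=2$ we have $Q_T=1$, so the bound involves neither a dimension nor an information gain.

**The Auditor.** At level $s$, list the vectors $(\beta/u_s)\psi(x)$ for all $x\in A_s$, over all rounds that reach step 2. The list has at most $NT$ entries, each of norm at most $1$. Apply Lemma 2 with $n=NT$, $u=\beta/W\le1$ and $\Gamma=8/u^2$. A member of the resulting family with output $h$ defines the prediction

$$\hat f(x)-(Wu_s/\beta)\,h.$$

Give these predictors uniform weights and tolerance $2u_s$. The auditor is the forecaster of Lemma 3, updated only on the audits of level $s$. Its value $\hat g(x)$ is the forecast it would issue if $x$ were audited now.

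**Related Techniques.** Covers indexed by lists of corrections are due to Ben-David et al. (2009); see also Rakhlin et al. (2015). Lemma 3 is an instance of defensive forecasting (Vovk et al., 2005), with bets that ignore small disagreements. Horizon-free bounds on powers of online errors go back to Kimber and Long (1995) in the noiseless case.

## 6 `GKB-AE`: Regret Analysis

**Lemma 5** (Good Event). *With probability at least $1-1/T$, the following hold at every level $s$.*

*(a) $\|\vartheta\|\le W$.*

*(b) $|\sum_ic_i(x)\xi_i|\le\omega\,w(x)$ for every round $t$ that reaches the level and every $x\in\mathcal X_t$.*

*(c) If audits are enabled, at most $C\kappa^2\iota\,u_s^{-2}\lambda\Gamma_\lambda/D_\lambda$ audits play a decision $x$ with $|\hat g(x)-f^*(x)|\ge8u_s$.*

**Theorem 6** (Regret Bound of `GKB-AE`). *Under Assumptions 1 and 2, for every $\lambda\in[Q_T,T]$,*

$$R(\texttt{GKB-AE},T)\le C\kappa^4\iota^2\sqrt{D_\lambda T}.$$

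For $\alpha\in(0,1)$ and $\zeta>0$, define

$$r^*=1+\min\{\alpha,\zeta\},\qquad\varrho=1-\frac{1-\alpha}{1+\alpha}\min\{r,r^*\},\qquad\mathfrak d=\min\Big\{\varrho,\frac{\varrho+\zeta}2\Big\}.\tag{4}$$

**Corollary 7.** *With a suitable $\lambda$, `GKB-AE` has the following regret, where $\widetilde O$ hides powers of $\kappa$ and $\iota$.*

*(i) $\widetilde O(\sqrt{(1+\gamma_T)T})$, for every kernel, if $r=2$.*

*(ii) $\widetilde O(\min\{N^{1/4},\sqrt d\}\sqrt{dT})$, for every $r\ge1$, if $\mathcal H$ has dimension $d$.*

*(iii) $\widetilde O(T^{(1+\mathfrak d)/2})$, if $\gamma_t=O(t^\alpha)$ and $N\le T^\zeta$.*

**Discussion for KBs and GLBs.** Part (i) covers the models of Metelli et al. (2025). It gains a factor $\sqrt{\gamma_T}$ over their bound when $\log N$ is small, and it has no additive term. Their bound is better in another respect: its leading term depends on the slope at the optimum, whereas ours depends on $\kappa$.

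Part (ii) improves $\sqrt{NdT}$ to $N^{1/4}\sqrt{dT}$. A factor $N^{1/4}$ also appears in Jin (2026), for the identity link and adaptively chosen decision sets. Here it is caused by the link alone.

**Fixed Decision Sets.** When a decision can be repeated at will, the bias can be removed by randomized multilevel estimation (Rhee and Glynn, 2015).

**Proposition 8.** *Suppose that $\mathcal X_1=\dots=\mathcal X_T$ and $\mu\in\mathcal M_1(\kappa)$. Under Assumption 1, some policy has regret at most $C\kappa\iota^3\sqrt{(1+\gamma_T)T}$.*

The lower bounds below must therefore use changing decision sets.

## 7 Lower Bounds

**Theorem 9** (Kernels). *Let $\alpha\in(0,1)$, $r\in[1,2]$ and $\zeta,\eta>0$. There exist a kernel with $k(x,x)\le1$ and $\gamma(m)\le m^\alpha/\alpha$ for all $m$, and a link $\mu\in\mathcal M_r(8)$, with the following property. For every sufficiently large $T$, there is a known distribution over decision sets of size at most $T^\zeta$ such that, with i.i.d. decision sets and Bernoulli rewards, every policy satisfies*

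$$\sup_{\|f^*\|\le1}R(\pi,T)\ge T^{(1+\mathfrak d)/2-\eta}.$$

**Theorem 10** (Finite dimension). *Let $\zeta\in(0,2]$ and $\eta>0$, let $d$ be sufficiently large, and let $T\ge d^2$. There exist a link $\mu\in\mathcal M_1(8)$ and a known distribution over subsets of the unit ball of $\mathbb R^d$, of size at most $N=d^\zeta$, with the following property. With the linear kernel, i.i.d. decision sets and Bernoulli rewards, every policy satisfies*

$$\sup_{\|f^*\|\le1}R(\pi,T)\ge d^{-\eta}N^{1/4}\sqrt{dT}.$$

Together with Corollary 7, these theorems establish the rates in the abstract. For $r\ge r^*$, the exponent is that of KBs, and it increases strictly as $r$ decreases below $r^*$.

For $r=1$ and $\zeta\ge1$, the exponent is $(1+3\alpha)/(2+2\alpha)$. This is the rate that Whitehouse et al. (2023) prove for optimism with tuned regularization. It is suboptimal for KBs, but it is the minimax rate for Lipschitz GKBs. Likewise, the $d\sqrt T$ bound of Filippi et al. (2010) is essentially optimal already with $d^2$ decisions per round.

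**Idea of the Construction.** We place one good decision among many more decisions than there are dimensions. The good decision then has small inner products with the others, and these normally reveal it. Lower bounds for misspecified models delete these inner products by assumption (Du et al., 2020; Lattimore et al., 2020). Here the model is well specified, and the link must delete them.

We give each context a random effect on a lattice coset. The position of $f^*(x)$ modulo the lattice then encodes the inner product, and a small periodic ripple in the link subtracts it. Each context is seen too rarely for the learner to resolve the lattice. This last step is the smoothing property of discrete Gaussians (Micciancio and Regev, 2007).

**Decisions and Features.** Fix integers $L,\ell\ge2$ and $G,J,n\ge1$, a power of two $q\ge2\ell$ with $q^\ell\ge160$, and reals $\varepsilon>0$ and $|z_0|\le1/4$. In this section, $\varepsilon$ is a free parameter.

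Let $\mathcal A$ be the set of the $q^\ell$ polynomials of degree less than $\ell$ over $\mathbb F_q$. Let $v_x\in\{0,1\}^{q^2}$ be the indicator of the graph of $x\in\mathcal A$, as in Nisan and Wigderson (1994). Then

$$\langle v_x,v_x\rangle=q,\qquad\langle v_a,v_x\rangle\in\{0,\dots,\ell-1\}\quad\text{for }a\ne x.$$

There are $G$ *groups* of $J$ *contexts*. Context $(g,j)$ offers the decisions $(g,j,x)$ with $x\in\mathcal A$. Define

$$d_1=Gq^{2L},\quad d_2=GJq^2,\quad\Lambda=\sqrt{\log d_2},\quad\sigma=\frac1{\sqrt{qn}},\quad\Delta=\frac{\sigma}{\ell\Lambda},$$

and let $\rho_1^2=4G\varepsilon^2$ and $\rho_2^2=64\Lambda^2d_2/n$. With $e_g$ and $e_{g,j}$ denoting standard basis vectors, the features are

$$\phi(g,j,x)=\tfrac12\ \oplus\ \rho_1\,e_g\otimes(v_x/\sqrt q)^{\otimes L}\ \oplus\ \rho_2\,e_{g,j}\otimes(v_x/\sqrt q).$$

The last two blocks have dimensions $d_1$ and $d_2$.

**Prior.** Each group has an independent uniform secret $a_g\in\mathcal A$. Given the secrets, the vectors $h_{g,j}\in\mathbb R^{q^2}$ have independent coordinates. Coordinate $m$ has mass proportional to $\varphi_\sigma$ on the points of $\Delta(\ell\mathbb Z+v_{a_g,m})$ that lie in $[-4\Lambda\sigma,4\Lambda\sigma]$. Set

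$$f^*(g,j,x)=z_0+\varepsilon\big(\langle v_{a_g},v_x\rangle/q\big)^L+\langle h_{g,j},v_x\rangle.\tag{5}$$

This function is linear in $\phi$. Its three coefficient blocks have squared norms at most $4z_0^2$, $G\varepsilon^2/\rho_1^2$ and $qd_2(4\Lambda\sigma)^2/\rho_2^2$. Each is at most $1/4$, so $\|f^*\|\le1$.

**Link.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. Define

$$\Xi(z)=\sum_{m\in\mathbb Z:\,|m|\Delta\le\varepsilon}\varepsilon\Big(\frac{m\bmod\ell}{q}\Big)^L\chi\Big(\frac{z-z_0}{\Delta}-m\Big),\qquad\mu(z)=\Phi\big(z-\Xi(z)\big).$$

**Proposition 11** (One scale). *There is an absolute constant $c_0\in(0,1/8]$ for which the following holds. Suppose that $\rho_1,\rho_2\le1/2$ and*

$$\text{(H1)}\ \ \varepsilon(\ell/q)^L\le c_0\Delta^r,\qquad\text{(H2)}\ \ 32\Lambda\sqrt{q/n}\le\varepsilon,\qquad\text{(H3)}\ \ 40\,\varepsilon^2Jn\le q^\ell.$$

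*Then $\mu\in\mathcal M_r(8)$. Moreover, fix any sequence of contexts in which each context occurs between $n/8$ and $n$ times. With Bernoulli rewards, every policy has regret at least $GJn\varepsilon/512$ on average over the prior, even if it knows the sequence. This bound uses the values of $\mu$ only on $[z_0-2\varepsilon,z_0+2\varepsilon]$.*

## 8 Conclusions

We have determined how much a known link can add to the regret exponent of kernelized bandits with changing decision sets. It adds nothing above the smoothness threshold $1+\min\{\alpha,\zeta\}$, and a polynomial factor below it.

Three questions remain. Our lower bounds are worst-case over kernels and links, so the exact rate for a particular rough link, such as a piecewise linear one, is open. `GKB-AE` maintains exponentially many predictors, and we do not give a polynomial-time implementation. Finally, we have not optimized the dependence on $\kappa$.

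## Appendix A. Proofs

### A.1 Proofs of Section 5

**Proof of Lemma 2.** Let $M=\lfloor2\Gamma\rfloor+1$ and $\lambda'=Mu^2/16$. A predictor is indexed by a list of fewer than $M$ positions in $[n]$. Each listed position carries a label in $\frac u2\mathbb Z\cap[-1-\frac u4,1+\frac u4]$.

At a listed position, the predictor outputs the label and stores it together with the current vector. At any other position, it outputs the ridge prediction from the stored pairs, with regularization $\lambda'$. There are at most $6/u$ labels, hence at most $(7n/u)^{M-1}$ predictors.

Given $\vartheta$ and the sequence, build a list greedily. List a position whenever the ridge prediction errs by more than $u$, and give it a label within $u/4$ of $\langle\vartheta,\psi_i\rangle$. It suffices to show that fewer than $M$ positions are listed.

Suppose otherwise, and index the first $M$ listed positions by $[M]$. Let $l_i$ be the labels, $\hat l_i$ the ridge predictions made before storing them, and $w_i$ the sequential widths. The identity of Zhdanov and Kalnishkan (2013) states that

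$$\sum_{i\le M}\frac{(l_i-\hat l_i)^2}{1+w_i^2}=\min_\theta\Big\{\sum_{i\le M}(l_i-\langle\theta,\psi_i\rangle)^2+\lambda'\|\theta\|^2\Big\}.$$

Taking $\theta=\vartheta$ bounds the right side by $Mu^2/8$. Since $|l_i-\hat l_i|>3u/4$, the average of $(1+w_i^2)^{-1}$ is at most $2/9$. By the AM–GM inequality and (2),

$$M\log(9/2)\le\sum_{i\le M}\log(1+w_i^2)\le2\gamma(16/u^2)\le2\Gamma<M.$$

This is a contradiction. ∎

**Proof of Lemma 3.** Clip all predictions to $[-1,1]$, which preserves accuracy. Give predictor $g$ the initial capital $K_g=\pi_g$, and define its stake

$$a_{g,i}(z)=\frac{u_g}{4\kappa}\,\mathrm{sign}(g_i-z)\,\min\Big\{1,\Big(\frac{|g_i-z|}{u_g}-2\Big)_+\Big\}.$$

The function $z\mapsto\sum_gK_ga_{g,i}(z)$ is continuous, non-negative at $-1$ and non-positive at $1$. Let $\hat z_i$ be its smallest zero in $[-1,1]$, and write $a_{g,i}=a_{g,i}(\hat z_i)$. After observing $y_i$, multiply $K_g$ by $1+a_{g,i}(y_i-\mu(\hat z_i))$.

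All capitals stay positive and their sum is unchanged, so $K_g\le1$ throughout. Since $\log(1+v)\ge v-v^2$ for $|v|\le1/2$,

$$\sum_ia_{g,i}(y_i-\mu(\hat z_i))\le\sum_ia_{g,i}^2+\log(1/\pi_g).$$

The stakes are predictable. Hoeffding's lemma, Ville's inequality and a union bound show that, with probability at least $1-\delta$, every $g$ satisfies

$$\sum_ia_{g,i}\big(\mu(f^*(x_i))-y_i\big)\le\tfrac18\sum_ia_{g,i}^2+\log\frac1{\pi_g\delta}.$$

Let $g$ be accurate. If $a_{g,i}\ne0$, then $f^*(x_i)-\hat z_i$ has the sign of $a_{g,i}$ and absolute value at least $u_g$. Adding the two displays gives

$$\frac{u_g}\kappa\sum_i|a_{g,i}|\le\frac98\sum_ia_{g,i}^2+2\log\frac1{\pi_g\delta}.$$

Since $\frac98|a_{g,i}|\le u_g/(2\kappa)$, we obtain

$$\sum_i|a_{g,i}|\le\frac{4\kappa}{u_g}\log\frac1{\pi_g\delta}.$$

Finally, $|\hat z_i-f^*(x_i)|\ge4u_g$ implies $|a_{g,i}|=u_g/(4\kappa)$, and the claim follows. ∎

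**Proof of Theorem 4.** For each $u=2^{-j}$ with $0\le j\le\lceil\log_2T\rceil$, take the family of Lemma 2 for the vectors $\phi(x)$, with $n=T$ and $\Gamma=16\gamma(u^{-2})$. Give its members tolerance $u$. Split the weight equally among the scales, and uniformly within each scale.

Every scale contains an accurate predictor. Write $m=u^{-2}$ and $H=C\kappa^2\log(2T/\delta)$. By Lemma 3, with probability at least $1-\delta$, at every scale the number of errors of size at least $4u$ is at most $\min\{T,Hm(1+\gamma(m))\}$.

The errors in $[4u,8u)$ therefore contribute at most

$$8^4m^{-r}\min\{T,Hm(1+\gamma(m))\}\le2\cdot8^4HQ_T.$$

All errors are at most $2$, and those smaller than $4/T$ contribute at most a constant in total. Summing over the scales proves the claim. ∎

### A.2 Proofs of Section 6

**Proof of Lemma 5.** Let $\delta=1/(3ST)$. We show that each statement adds at most $\delta$ to the failure probability at each level.

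(a) By Theorem 4, with probability at least $1-\delta$,

$$\|\vartheta\|^2\le\lambda+C\kappa^4\iota^2Q_T\le W^2,$$

provided $C_0$ is large enough.

(b) Give each level independent sources of randomness for its exploration rewards, its audit choices and its audit rewards. This does not change the law of the process. Condition on the sources of the levels below $s$.

The decision sets are fixed in advance, and the levels share no data. Hence the conditioning determines which rounds reach level $s$ and with which sets $A_s$. Step 1 uses only widths, so it also determines the exploration decisions of level $s$ and all weights $c_i(x)$.

Under this conditioning, $(\xi_i)$ is a martingale difference sequence, and each term lies in a predictable interval of length at most $\kappa$. Since $\sum_ic_i(x)^2\le w(x)^2$, the Azuma–Hoeffding inequality bounds the failure probability for one pair $(t,x)$ by $2e^{-2\omega^2/\kappa^2}$. A union bound over at most $NT$ pairs gives (b).

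(c) Suppose that (a) and (b) hold. At step 2, every $x\in A_s$ has $w(x)\le u_s/\beta$. Since $\beta\ge\omega$, the first term of (3) is at most $u_s$ in absolute value.

Lemma 2 holds for every sequence and every unit-ball vector, so it applies to $\vartheta/W$. It provides a member of the family that predicts the second term of (3) within $(Wu_s/\beta)(\beta/W)=u_s$. The corresponding predictor is accurate with tolerance $2u_s$.

We have $(W/\beta)^2=\lambda\Gamma_\lambda/D_\lambda\in[1,T]$, so $\log(|\mathcal P|/\delta)\le C\iota\lambda\Gamma_\lambda/D_\lambda$. Lemma 3 is uniform over the predictors, and it now gives (c). ∎

**Proof of Theorem 6.** Call level $s$ *wrong* in a round if the round reaches step 2 of that level and some $x\in A_s$ has $|\hat g(x)-f^*(x)|\ge8u_s$.

Suppose that no level below $s$ is wrong. By induction, $A_s$ contains an optimal decision, and all its elements are within $64u_s$ of optimal in terms of $f^*$. For the inductive step, an optimal decision survives step 3, and every survivor is within $32u_s=64u_{s+1}$ of optimal.

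Let $s_t\in[S+1]$ be the level at which round $t$ ends. Since $\dot\mu\le1$, the regret of the round is at most

$$64u_{s_t}+64\sum_{s\le S}u_s\mathbf 1\{s\text{ is wrong in round }t\}.$$

We bound the contributions to the sum over $t$ separately.

*Exploration.* By (2), level $s$ explores at most $4\beta^2\Gamma_\lambda/u_s^2$ times. Since $\sum_su_s^{-1}\le2/\varepsilon$, these rounds contribute at most $512\,\omega^2D_\lambda/\varepsilon$.

*Audits and final plays.* Level $s$ audits at most $T\varepsilon/u_s$ times in expectation, and $u_{S+1}\le\varepsilon$. These rounds contribute at most $64(S+1)T\varepsilon$.

*Wrong levels, audits disabled.* Here $D_\lambda=\lambda\Gamma_\lambda$, so $\beta=W$. On the good event, (3) gives $|\hat f-f^*|\le2u_s$ on $A_s$ at step 2, and no level is ever wrong. The complement of the good event contributes at most a constant.

*Wrong levels, audits enabled.* Whether level $s$ is wrong is determined before its audit coin is tossed. If it is wrong, an erroneous decision is audited with probability at least $\varepsilon/(u_sN)$.

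The number of such audits is bounded by Lemma 5(c) on the good event, and by $T$ otherwise. The expected number of rounds in which level $s$ is wrong is therefore at most

$$\frac{u_sN}{\varepsilon}\cdot\frac{C\kappa^2\iota\,\lambda\Gamma_\lambda}{u_s^2D_\lambda}\le\frac{C\kappa^2\iota D_\lambda}{u_s\varepsilon},$$

because $D_\lambda^2\ge N\lambda\Gamma_\lambda$ in this case. These rounds contribute at most $CS\kappa^2\iota D_\lambda/\varepsilon$.

Since $S\le C\iota$ and $T\varepsilon=D_\lambda/\varepsilon=\sqrt{D_\lambda T}$, the theorem follows. ∎

**Proof of Corollary 7.** For (i), take $\lambda=1$. For (ii), take $\lambda=Q_T$ and use Lemma 1 with $\gamma(T)\le\frac d2\log(1+T)$.

For (iii), let $\bar r=\min\{r,r^*\}$ and $\lambda=\max\{Q_T,T^{1-\bar r/(1+\alpha)}\}$. By Lemma 1,

$$\Gamma_\lambda=O\big(T^{\alpha\bar r/(1+\alpha)}\big),\qquad\lambda\Gamma_\lambda=O(T^\varrho).$$

The inequality $\alpha\bar r/(1+\alpha)\le(\varrho+\zeta)/2$ is equivalent to $\bar r\le1+\zeta$, which holds. Hence $D_\lambda=O(T^{\mathfrak d})$. ∎

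**Proof of Proposition 8.** Extend $\mu^{-1}$ to a $\kappa$-Lipschitz function on $[0,1]$ by clipping, and let $m=\lceil\log_2T\rceil$.

To *query* a decision $x$, draw $U\in\{0,\dots,m\}$ with $\mathbb P(U\ge j)=2^{-j}$ and play $x$ exactly $2^U$ times. Let $Y_j$ be $\mu^{-1}$ of the mean of the first $2^j$ rewards, and return

$$Z=Y_0+\sum_{j=1}^U2^j(Y_j-Y_{j-1}).$$

A query takes at most $m+1$ rounds in expectation. We have $\mathbb EZ=\mathbb EY_m$ and $\|Y_j-f^*(x)\|_{L^2}\le\kappa2^{-j/2}/2$. Therefore

$$|\mathbb EZ-f^*(x)|\le\kappa/\sqrt T,\qquad\|Z-f^*(x)\|_{L^2}\le2\kappa(m+1).$$

Set $\beta'=C\kappa\iota$ and $\varepsilon'=3\beta'\sqrt{(1+\gamma(T))/T}$. Run one phase for each $s\ge1$ with $u_s\ge\varepsilon'$, using $\lambda=1$ and a fresh design. In phase $s$, add surviving decisions of width above $u_s/\beta'$ to the design until none remains. By (2), the design has at most $4\beta'^2\gamma(T)/u_s^2<T$ points.

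Query each design point once. By (1), the estimate $\sum_ic_i(x)Z_i$ of any surviving $f^*(x)$ has root mean squared error at most $C'\kappa\iota\,w(x)$, for an absolute constant $C'$. This is at most $u_s/2$ if the constant in $\beta'$ is large enough. Repeat the queries $C\iota$ times and take medians. With probability at least $1-1/T$, all medians in all phases are within $u_s$ of their targets.

After phase $s$, discard the decisions whose median is more than $2u_s$ below the largest. After the last phase, play any survivor. When the medians are accurate, the decisions of phase $s$ are within $8u_s$ of optimal, and the final survivors are within $8\varepsilon'$. The regret is therefore at most $C\iota^2\beta'^2\gamma(T)/\varepsilon'+CT\varepsilon'+1$, and Lemma 12 gives the claim. ∎

### A.3 Proofs of Section 7

**Proof of Proposition 11.**

*Step 1: the link is admissible.* The summands of $\Xi$ have disjoint supports, and their heights are at most $c_0\Delta^r$ by (H1). Hence

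$$|\Xi|\le c_0,\qquad|\Xi'|\le Cc_0\Delta^{r-1},\qquad|\Xi''|\le Cc_0\Delta^{r-2}.$$

Use the second bound when $|z-z'|\ge\Delta$ and the third otherwise. For small $c_0$, this gives $|\Xi|,|\Xi'|\le1/8$ and $|\Xi'(z)-\Xi'(z')|\le\frac18|z-z'|^{r-1}$.

These three bounds imply $\mu\in\mathcal M_r(8)$, even with $1/4$ in place of $1/8$. Indeed, $\Phi'\in[0.18,0.4]$ and $|\Phi''|\le1/4$ on $[-\frac54,\frac54]$. So $\dot\mu\in[\frac18,\frac12]$, and for $|z-z'|\le1$,

$$|\dot\mu(z)-\dot\mu(z')|\le0.4|z-z'|+0.1|z-z'|^{r-1}\le|z-z'|^{r-1}.$$

For $|z-z'|>1$, the Hölder condition is immediate.

*Step 2: the link erases the signal.* A Bernoulli reward at latent value $z$ can be generated as the indicator that $z-\Xi(z)+\xi>0$, with $\xi\sim\mathcal N(0,1)$. We may therefore give the learner the Gaussian observation $z-\Xi(z)+\xi$.

Fix a group with secret $a$, and one of its contexts with vector $h$. By (H2),

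$$|\langle h,v_x\rangle|\le4q\Lambda\sigma\le\varepsilon/8\qquad\text{for all }x.$$

Let $x\ne a$ and $i=\langle v_a,v_x\rangle<\ell$. By the choice of cosets, $\langle h,v_x\rangle=m\Delta$ for an integer $m\equiv i\pmod\ell$. The latent value is $z=z_0+m\Delta+\varepsilon(i/q)^L$. Its last term is at most $\Delta/4$ by (H1), so $\Xi(z)=\varepsilon(i/q)^L$. Thus

$$z-\Xi(z)=z_0+\langle h,v_x\rangle\qquad\text{for every }x\neq a.\tag{6}$$

For $x=a$, the left side of (6) exceeds the right side by a number in $[0,\varepsilon]$.

By (5), the latent value of $a$ exceeds that of every other decision by at least $\varepsilon-\varepsilon/4-\varepsilon(\ell/q)^L\ge\varepsilon/2$. Each play of $x\ne a$ therefore costs at least $\varepsilon/16$.

*Step 3: the cosets are invisible.* The other groups are independent of the fixed group, so we treat them as internal randomness of the learner. We compare three laws of the transcript of the fixed group:

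- $\mathbb P_a$ is the true law given the secret $a$, averaged over the vectors $h$.
- $\mathbb Q_a$ is the same law, except that (6) is imposed for $x=a$ as well.
- $\mathbb Q_0$ imposes (6) for all $x$ and draws each $h$ from $\mathcal N(0,\sigma^2I)$. It does not depend on $a$.

We claim that $\mathrm{TV}(\mathbb Q_a,\mathbb Q_0)\le0.01$.

Under either of these two laws, the observations in a context can be generated from i.i.d. vectors $H_1,\dots,H_n\sim\mathcal N(h,I/q)$. If the $i$-th play in the context is $x$, return $z_0+\langle v_x,H_i\rangle$. The mean $\bar H\sim\mathcal N(h,\sigma^2I)$ is sufficient for $h$. It therefore suffices to compare the laws of the means, which have independent coordinates.

Let $\mathcal L$ be a coset of $\ell\Delta\mathbb Z$. For $s\ge\sigma/\sqrt2$ and every real $y$, Poisson summation gives

$$\Big|\ell\Delta\sum_{p\in\mathcal L}\varphi_s(p-y)-1\Big|\le2\sum_{m\ge1}e^{-\pi^2\Lambda^2m^2}\le3d_2^{-9}.\tag{7}$$

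First omit the truncation in the prior. A coordinate of $\bar H$ then has density

$$\frac{\sum_{p\in\mathcal L}\varphi_\sigma(p)\varphi_\sigma(y-p)}{\sum_{p\in\mathcal L}\varphi_\sigma(p)}=\varphi_{\sqrt2\sigma}(y)\,\frac{\sum_{p\in\mathcal L}\varphi_{\sigma/\sqrt2}(p-y/2)}{\sum_{p\in\mathcal L}\varphi_\sigma(p)}.$$

By (7), this law is within $6d_2^{-9}$ in total variation of $\mathcal N(0,2\sigma^2)$, which is the law under $\mathbb Q_0$.

Completing the square and using (7) also shows that an untruncated coordinate of $h$ has moment generating function at most $2e^{\theta^2\sigma^2/2}$. The truncation thus changes its law by at most $4e^{-8\Lambda^2}=4d_2^{-8}$. There are at most $d_2$ coordinates, and $d_2\ge16$. The total distance is at most $10d_2^{-7}\le0.01$, as claimed.

*Step 4: the secret is rarely played.* Let $N_a$ be the number of plays of $a$ in the group, and let $m_0=10Jn/|\mathcal A|$. Since $\sum_aN_a\le Jn$, the average over $a$ of $\mathbb Q_0(N_a\le m_0)$ is at least $0.9$.

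Stop the transcript when $a$ is selected for the $(\lfloor m_0\rfloor+1)$-th time, before the resulting observation. The stopped transcript determines the event $\{N_a\le m_0\}$. Given the vectors $h$, its laws under $\mathbb Q_a$ and $\mathbb P_a$ differ through at most $m_0$ unit-variance Gaussian observations, whose means differ by at most $\varepsilon$.

Their Kullback–Leibler divergence is at most $m_0\varepsilon^2/2$, which is at most $1/8$ by (H3). By convexity and Pinsker's inequality, the stopped laws are within $1/4$ in total variation. Hence the average of $\mathbb P_a(N_a\le m_0)$ is at least $0.9-0.01-0.25>1/2$.

The group has at least $Jn/8$ rounds, and $m_0\le Jn/16$ because $|\mathcal A|\ge160$. Its average regret is therefore at least $\frac12\cdot\frac{Jn}{16}\cdot\frac\varepsilon{16}$. Summing over the $G$ groups finishes the proof. ∎

In the next two proofs, contexts are drawn i.i.d. and uniformly. The mean number of occurrences of a context lies in $[n/5,n/2]$, and $n$ is at least a fixed positive power of $GJ$ and tends to infinity. By Chernoff's bound, the counts required by Proposition 11 hold with probability at least $1/2$ for large instances. The average regret is then at least $cT\varepsilon$. The constants in $\asymp$ and $\lesssim$ may depend on $\alpha,r,\zeta$ and $L$.

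**Proof of Theorem 9.** Let $\bar\alpha=\alpha/(1+\alpha)$. We build one instance for each $\tau=2^i$ with $i\ge i_0$, use it for the horizons $T\in[\tau,2\tau)$, and finally combine the instances.

*Case $r<r^*$.* Here $\varrho=1-r(1-2\bar\alpha)\in(\alpha,2\bar\alpha]$. Replacing $\zeta$ by $\min\{\zeta,\varrho\}$ changes neither $r^*$ nor $\mathfrak d$. So assume $\zeta\le\varrho$ and $\mathfrak d=(\varrho+\zeta)/2$. Since $r-1<\zeta$, we have $0<\mathfrak d-\bar\alpha\le\zeta/2$. Let

$$p=r\bar\alpha-\frac{\varrho-\zeta}2\in(0,1),\qquad\text{so that}\quad\mathfrak d-1-p=-r(1-\bar\alpha).$$

Fix $L$ with $7/L<\min\{\eta,\mathfrak d-\bar\alpha\}$. Let $q$ be the largest power of two not exceeding $\tau^{p/(2L)}$, and set

$$\ell=\lfloor2L\zeta/p\rfloor,\qquad G=\lceil\tau^{(\varrho-\zeta)/2}\rceil,\qquad J=\lfloor\tau^{\bar\alpha-2/L}/G\rfloor,$$

$$n=\lceil4\tau/(GJ)\rceil,\qquad\varepsilon^2=\tau^{\mathfrak d-1-7/L},\qquad z_0=1/i.$$

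Then $\ell\ge2$ is constant, $J\to\infty$, and

$$q\le\tau^{1/(2L)},\qquad q^{2L}\asymp\tau^p,\qquad\tau^{\zeta-1/(2L)}\lesssim q^\ell\le\tau^\zeta,\qquad n\asymp\tau^{1-\bar\alpha+2/L}.$$

The three hypotheses hold for large $\tau$:

- (H1) holds because $\varepsilon^2(\ell/q)^{2L}\asymp\tau^{-r(1-\bar\alpha)-7/L}$ and $\Delta^{2r}\gtrsim\tau^{-r(1-\bar\alpha)-6/L}$.
- (H2) holds because $\Lambda^2q/n\lesssim\tau^{\bar\alpha-1}=o(\varepsilon^2)$.
- (H3) holds because $\varepsilon^2Jn\asymp\tau^{\zeta-7/L}=o(q^\ell)$.

Moreover,

$$d_1\asymp\tau^{r\bar\alpha},\qquad\rho_1^2\asymp\tau^{\varrho-1-7/L},\qquad d_2\lesssim\tau^{\bar\alpha-1/L},\qquad\rho_2^2\lesssim\tau^{2\bar\alpha-1}.$$

Thus $\rho_1,\rho_2\to0$. Using $r\bar\alpha(1-\alpha)=\alpha(1-\varrho)$ and $\alpha(1-\bar\alpha)=\bar\alpha$, we also get

$$d_1^{1-\alpha}\rho_1^{2\alpha}\lesssim\tau^{-7\alpha/L},\qquad d_2^{1-\alpha}\rho_2^{2\alpha}=d_2(64\Lambda^2/n)^\alpha\lesssim\tau^{-1/L}.\tag{8}$$

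The regret is at least $cT\varepsilon$, which exceeds $T^{(1+\mathfrak d)/2-\eta}$ for large $T$.

To combine the instances, let $\mathcal X$ be the disjoint union of their decisions. Let them share the constant feature $1/2$, and place all other blocks in mutually orthogonal subspaces. The bounds in (8) are summable over $\tau=2^i$. For large $i_0$, Lemma 13 therefore gives $\gamma(m)\le m^\alpha/\alpha$.

The windows $[z_0-2\varepsilon,z_0+2\varepsilon]$ are disjoint for large $i_0$, because $z_0=1/i$ while $\varepsilon$ decays geometrically in $i$. Let $\Xi$ be the sum of the ripples $\Xi_i$ of all instances, each of which is supported in its own window.

The ratio of the two sides of (H1) tends to zero, so $\sup|\Xi_i'|\to0$ and $\Xi$ is continuously differentiable. By disjointness, $\Xi$ satisfies the three bounds of Step 1 with constant $1/4$. Hence $\mu(z)=\Phi(z-\Xi(z))$ belongs to $\mathcal M_r(8)$, and it agrees with the link of each instance on that instance's window.

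*Case $r\ge r^*$.* We may assume $\zeta\le\alpha$, and then $\mathfrak d=\bar\alpha(1+\zeta)$. Fix $L>1/\eta$. Take $\mu=\Phi$, $J=1$, any set $\mathcal A$ of size $\lfloor\tau^\zeta\rfloor$, and

$$G=\lceil\tau^{\mathfrak d-\zeta}\rceil,\qquad n=\lceil4\tau/G\rceil,\qquad\varepsilon^2=\tau^{\mathfrak d-1-1/L}.$$

Use the features $\rho_1e_g\otimes e_x$, with $\rho_1^2=4G\varepsilon^2$, and let $f^*(g,x)=\varepsilon\mathbf 1\{x=a_g\}$. This function has norm $1/2$.

Since $\varepsilon^2n=o(|\mathcal A|)$, Step 4 applies, with $\mathbb Q_a=\mathbb Q_0$ the law of pure noise. The regret is again at least $cT\varepsilon$.

Here $d_1=G|\mathcal A|\asymp\tau^{\mathfrak d}$ and $\rho_1^2\asymp\tau^{\varrho-1-1/L}\to0$, so $d_1^{1-\alpha}\rho_1^{2\alpha}\asymp\tau^{-\alpha/L}$. The instances combine by Lemma 13, as before. ∎

**Proof of Theorem 10.** Fix $L>\max\{4/\zeta,1/\eta\}$. Take $r=1$ and $z_0=0$, and drop the constant feature. Let $q$ be the largest power of two with $q^{2L}\le d^{\zeta/2}/4$, and set

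$$\ell=4L,\qquad G=\lceil d^{1-\zeta/2}\rceil,\qquad J=\Big\lfloor\frac d{2Gq^2}\Big\rfloor,\qquad n=\Big\lceil\frac{4T}{GJ}\Big\rceil,\qquad\varepsilon^2=\frac{d^{1+\zeta/2-2/L}}T.$$

Then $J\ge1$, $d_1+d_2\le d$, $q\le d^{1/(2L)}$ and $n\asymp Tq^2/d$. Also $q^\ell\le d^\zeta$ and $q^\ell\asymp d^\zeta$. Uniformly in $T\ge d^2$, as $d\to\infty$:

- (H1) holds because $\varepsilon^2(\ell/q)^{2L}\asymp d^{1-2/L}/T$ and $\Delta^2\gtrsim d^{1-3/(2L)}/(T\log d)$.
- (H2) holds because $\Lambda^2q/n\lesssim d\log d/T=o(\varepsilon^2)$.
- (H3) holds because $\varepsilon^2Jn\asymp d^{\zeta-2/L}=o(q^\ell)$.
- Both $\rho_1^2\lesssim d^{-2/L}$ and $\rho_2^2\lesssim q^{-2}\log d$ tend to zero.

The regret is at least $cT\varepsilon=c\,d^{-1/L}N^{1/4}\sqrt{dT}$, which proves the claim for large $d$. ∎

## Appendix B. Technical Lemmas

**Lemma 12.** *For every integer $t\ge1$, we have $\gamma_t\le\gamma(t)\le3\gamma_t$.*

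*Proof.* The first inequality follows by taking empirical distributions. For the second, choose $x_1,\dots,x_t$ greedily by width, with $\lambda=1$. If a maximum is not attained, use near-maximizers and pass to the limit.

Widths decrease as points are added, so the final widths satisfy

$$t\sup_xw(x)^2\le\sum_iw_i^2\le2\log\det V\le4\gamma_t.$$

For $\Sigma=\mathbb E_\nu[\phi\phi^\top]$, monotonicity and concavity of $\log\det$ give

$$\log\det(I+t\Sigma)\le\log\det(V+t\Sigma)\le\log\det V+t\,\mathrm{tr}(V^{-1}\Sigma)\le6\gamma_t.\qquad∎$$

**Lemma 13.** *Suppose that $\phi$ is a direct sum of blocks, where block $b$ has dimension $d_b$ and norm at most $\rho_b$. Then, for every $\alpha\in(0,1]$,*

$$\gamma(m)\le\frac{m^\alpha}{2\alpha}\sum_bd_b^{1-\alpha}\rho_b^{2\alpha}.$$

*Proof.* By Fischer's inequality, the log-determinant is at most the sum of the log-determinants of the diagonal blocks. By the AM–GM inequality, block $b$ contributes at most $\frac{d_b}2\log(1+m\rho_b^2/d_b)$. Conclude with $\log(1+v)\le v^\alpha/\alpha$. ∎
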